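\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}

\title{Exact Finite Sample Inference for Bounded Panels with Two-Way Clustering and Time Effects of Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the size distortion of two-way cluster robust inference can be removed completely, with no first-order loss of power in the non-degenerate case. We consider an $N\times T$ panel with an unknown component structure. The data have a known bound, and the time effects are independent beyond a known lag $m$, which may be proportional to $T$. First, we construct randomized tests, for the mean and for one coefficient of a multiple regression, whose null rejection probability equals the nominal level for every $N$, $T$ and every such distribution. For a fixed non-degenerate distribution and $N$ proportional to $T$, they agree with the known-variance $t$-test with probability tending to one. Second, for data in $[0,1]$ with non-negatively autocorrelated time components, the confidence set for the mean has expected diameter at most the length of the known-variance normal interval plus a constant times $\max(1/N,m/T)$. This holds in degenerate cases too, and no valid confidence set has expected length of smaller order than the added term. Third, if the two known bounds are replaced by finite moments of all orders and $\beta$-mixing faster than any power, the size error vanishes faster than any power of $T$, with the same first-order power. The construction has a tuning constant that we do not evaluate numerically.
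\end{abstract}

\section{Introduction}

Confidence intervals in panel regressions are hard to calibrate when common shocks are serially correlated. A large cross-section does not average out such shocks, so the accuracy of a normal approximation depends on how many effectively independent time periods the sample contains. That number is often small.

The usual framework is the component structure $f(\alpha_i,\gamma_t,\varepsilon_{it})$, with unit effects $\alpha_i$, time effects $\gamma_t$ and idiosyncratic shocks $\varepsilon_{it}$. Building on Cameron, Gelbach and Miller (2011) and Thompson (2011), Chiang, Hansen and Sasaki (2024) give a variance estimator (CHS) that allows $\gamma_t$ to be serially correlated. Chen and Vogelsang (2024) write it as the Arellano estimator plus the Driscoll--Kraay estimator minus an average of HAC estimators. They derive its fixed-$b$ limit and propose a variant (DKA) that omits the third term. Their corrections help, but the limit is not pivotal and large distortions remain. With $N=T=25$ and an autoregressive coefficient of $0.75$, the best nominal 95\% interval in their Table 5.4 covers 83.8\% of the time. They name under-coverage with persistent time effects as the first limitation of their approach.

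Other work on two-way clustering has concentrated on degenerate cases, in which the limit can be non-Gaussian and cannot be estimated uniformly (Menzel, 2021). Davezies, D'Haultf{\oe}uille and Guyonvarch (2025) and Hounyo and Lin (2026) obtain procedures that are asymptotically valid and can be conservative in those cases. Hounyo, Lin, Song and Wang (2026) obtain uniform asymptotic exactness for i.i.d.\ effects, at a slower rate under degeneracy. The permutation tests of Guo, Toulis and Wang (2026) are valid in finite samples, but they need errors that are exchangeable in two dimensions. In time series, fixed-$b$ critical values reduce the size error to roughly order $1/T$ in Gaussian location models (Jansson, 2004; Sun, Phillips and Jin, 2008), at a cost in power studied by Lazarus, Lewis and Stock (2021). Dou (2024) derives finite sample optimal tests in the Gaussian location model given a bound on persistence.

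We ask whether the size error can be made zero without knowing $f$ or the distribution of any component, while keeping the power of the usual test. Two inputs are needed. One is a restriction on the tails (Bahadur and Savage, 1956), for which we use a known range. The other is a bound $m$ on the memory of $\gamma_t$. Given these, the answer is yes.

Our randomized test has exactly its nominal size at every sample size. No central limit theorem is used for this, so the result covers degenerate panels, and also time effects so persistent that their average is far from normal. It applies to a single regression coefficient in the presence of other regressors. For a fixed distribution with a non-degenerate limit and $N/T\to c\in(0,\infty)$, the test asymptotically makes the same decision as the $t$-test that knows the variance. For the mean of data in $[0,1]$ with non-negatively autocorrelated time components, the confidence set has expected diameter at most
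\[
2z\cdot\mathrm{sd}(\widehat\theta)+C\max(1/N,\;m/T),
\]
where $z$ is the normal critical value. We show that a term of the second kind is unavoidable. For unbounded data with all moments and rapidly mixing time effects, a truncated version of the test has size error smaller than any power of $T$.

The construction combines two classical ideas. A mean-zero observation, multiplied by any bounded function of data independent of it, has mean zero. Hoeffding (1977) used sums of such products to describe unbiased estimators of zero in i.i.d.\ samples, and Wijsman (1958) built similar tests in exponential families by adding an unbiased estimator of zero to the nominal level. The same sums appear in Stein's method for local dependence (Stein, 1972; Chen and Shao, 2004), where they serve to bound the error of a normal approximation. We use Stein's sum as the test function itself. The difficulty is to keep it between zero and one for every data set while the variance is estimated and may be degenerate. The decomposition of Chen and Vogelsang (2024) supplies the structure for this: the three-term estimator is the first-order term of the sum, and a two-term estimator of DKA type bounds the remainder.

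Finite sample inference with bounded independent data has a long history. See Romano and Wolf (2000), whose intervals are valid and asymptotically efficient, Waudby-Smith and Ramdas (2024), and, for regression, Gossner and Schlag (2013). Under local dependence, the inequalities of Janson (2004) give conservative intervals. We know of no earlier test under two-way clustering, even with i.i.d.\ time effects, that is both exact over all bounded component structures and asymptotically equivalent to the $t$-test.

Section 2 constructs the test and gives the algebraic result behind it. Section 3 treats the mean and the linear regression. Section 4 covers mixing and unbounded data and some variants. Section 5 concludes and discusses limitations. All proofs are in the Appendix.

\section{A Test Built from the Two-Way Variance Decomposition}

Divide the periods into $n=T/m$ consecutive blocks of length $m$. If $m$ does not divide $T$, the incomplete block is discarded, and $T$ and all estimators refer to the retained periods. Place the blocks on a circle, so that each has two neighbors. A \emph{cluster} $\nu$ is a unit or a block. Write $\nu\sim\nu'$ if $\nu=\nu'$ or if they are neighboring blocks. A \emph{cell} is a pair $(i,s)$ of a unit and a block. Let
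\[
\kappa:=\max(1/N,\;m/T).
\]

Fix an integer $k\ge1$, which will be the number of regressors. Let $\mathcal J$ be the set of ordered $k$-tuples of cells with distinct units and with blocks at circular distance at least three from each other. For $k=1$ this is the set of all cells. We write $\Av$ for the average over $j\in\mathcal J$. Let $\mathcal A_j$ be the set of $2k$ clusters that occur in $j$, and let $\mathcal A_j^+$ be $\mathcal A_j$ together with the neighbors of its blocks. Given scores $X_j\in[-1,1]$ and a constant $K\geq1$, define
\begin{align}
S&:=\Av X_j, & R_\nu&:=\Av X_j\ind\{\nu\in\mathcal A_j\},\nonumber\\
V&:=\sum_{\nu\sim\nu'}R_\nu R_{\nu'}, & D&:=\sum_\nu R_\nu^2+(K\kappa)^2,\label{SVD}
\end{align}
where the sum in $V$ is over ordered pairs. Let $S^{(j)},R^{(j)},V^{(j)},D^{(j)}$ be the same quantities after setting to zero every score $X_{j'}$ for which $\mathcal A_{j'}$ meets $\mathcal A_j^+$.

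For $k=1$, direct calculation gives
\begin{equation}
\Av X_j\big(S-S^{(j)}\big)=\sum_iR_i^2+\sum_{s\sim s'}R_sR_{s'}-\frac1{N^2n^2}\sum_i\sum_{s\sim s'}X_{is}X_{is'}.\label{three}
\end{equation}
This is the three-term decomposition of Chen and Vogelsang (2024), with weight one on pairs of periods in the same or neighboring blocks. Like DKA, $V$ keeps the first two terms.

Let $p\in(0,1)$ be the nominal coverage. Put $G(w):=2\Phi(w)-1$ and $z:=G^{-1}(p)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Our test accepts the null hypothesis with probability
\begin{equation}
A:=p-\Av X_j\,\psi\big(S^{(j)},V^{(j)},D^{(j)}\big).\label{A}
\end{equation}
If each $X_j$ has mean zero and is independent of its leave-out statistics, then $\E A=p$ for every bounded $\psi$. To choose $\psi$, note that (\ref{three}) suggests $A\approx p-S\psi+V\,\partial\psi/\partial S$. Setting the right side equal to $\ind\{|S|\le z\sqrt V\}$ gives Stein's equation. Its solution leaves no room for the approximation error, so we smooth the indicator and mix in a second function that keeps $A$ away from zero and one.

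Let $\xi$ have the triangular density $(1-|x|)_+$, and let $h_0:=p(1-p)/2$. For $0<h\le h_0$, let $\zeta_h$ be the odd function with
\[
\zeta_h(w):=\frac{\E\min\{G(w),\,p+h\xi\}-pG(w)}{2\phi(w)},\qquad w\ge0.
\]
For arguments $(S,V,D)$, put
\[
\eta:=\min\Big\{1,\frac{K\kappa D}{V^{3/2}}\Big\},\qquad h:=h_0\sqrt\eta,\qquad\widetilde D:=\frac{6D}{1-p},
\]
with $\eta:=1$ if $V\le0$. Define
\begin{equation}
\psi_0:=\frac{pS}{S^2+\widetilde D},\qquad\psi_1:=\frac{\zeta_h(S/\sqrt V)}{\sqrt V},\qquad\psi:=\psi_0+(1-\eta)^2(\psi_1-\psi_0),\label{psi}
\end{equation}
with $\psi:=\psi_0$ when $\eta=1$. If $\min(N,n)<10k$, we simply set $A:=p$.

The following result is purely algebraic.

\begin{theorem}\label{t:alg}
There are constants $K_0$ and $C$, depending only on $p$ and $k$, such that the following holds for all $K\ge K_0$, all $N,n\ge10k$ and all numbers $X_j\in[-1,1]$.
\begin{enumerate}
\item[(i)] $0\le A\le1$.
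\item[(ii)] If $\eta<1$ and $|G(|S|/\sqrt V)-p|\ge h_0\sqrt\eta$, then $\big|A-\ind\{|S|\le z\sqrt V\}\big|\le C\eta$.
\end{enumerate}
\end{theorem}

From now on $K=K_0$. We draw $U$ uniformly on $(0,1)$, independently of the data, and reject when $U\ge A$. Part (i) says that $A$ is a probability. Part (ii) says that when $\eta$ is small, the draw rarely matters unless the $t$-ratio is close to $\pm z$.

\section{Finite Sample Results}

\subsection{The Mean Case}

\begin{assumption}\label{a:comp}
The observation for unit $i$ in period $t$ is $f(\alpha_i,\gamma_t,\varepsilon_{it})$ for an unknown Borel function $f$. The families $\{\alpha_i\}$, $\{\gamma_t\}$ and $\{\varepsilon_{it}\}$ are independent of one another, the first and third are i.i.d., and the second is strictly stationary.
\end{assumption}

\begin{assumption}\label{a:m}
$(\gamma_t)_{t\le0}$ is independent of $(\gamma_t)_{t>m}$.
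\end{assumption}

Assumption \ref{a:comp} is the model of Chiang, Hansen and Sasaki (2024). Assumption \ref{a:m} places no restriction on dependence within $m$ periods. There is no non-degeneracy condition and no restriction on $N/T$.

Let the observation be a scalar $y_{it}\in[0,1]$, with mean $\theta$ and sample mean $\widehat\theta$. Write $y_{it}-\theta=a_i+g_t+e_{it}$, where $a_i=\E(y_{it}-\theta\mid\alpha_i)$ and $g_t=\E(y_{it}-\theta\mid\gamma_t)$. Let $\bar g_s$ be the average of $g_t$ over block $s$, and define
\[
\sigma^2:=\Var(\widehat\theta),\qquad\tau^2:=\frac{\Var(a_i)}N+\frac{\Var(\bar g_s)}n.
\]
To test $\theta=\theta_0$, take $k=1$ and let $X_{is}$ be the average of $y_{it}-\theta_0$ over block $s$. Denote the resulting value of (\ref{A}) by $A(\theta_0)$. The confidence set is
\[
\mathcal I:=\{\theta_0\in[0,1]:U<A(\theta_0)\}.
\]

\begin{theorem}\label{t:mean}
Suppose Assumptions \ref{a:comp} and \ref{a:m} hold and $y_{it}\in[0,1]$. Then for all $N$, $n$ and $m$, with $C$ depending only on $p$:
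\begin{enumerate}
\item[(i)] $P(\theta\in\mathcal I)=p$.
\item[(ii)] $\E\diam\mathcal I\le C(\tau+\kappa)$ and, if $\sigma>0$,
\[
\E\diam\mathcal I\le2z\sigma+C\kappa(1+\tau/\sigma)^3.
\]
\item[(iii)] If $\mathrm{Cov}(\bar g_1,\bar g_2)\ge0$, then $\E\diam\mathcal I\le2z\sigma+C\kappa$.
\end{enumerate}
\end{theorem}

We do not claim that $\mathcal I$ is an interval. Its convex hull is an interval with coverage at least $p$ and with the same length bounds.

The term $2z\sigma$ is the length of the normal interval that knows the variance. In part (iii) it dominates whenever $\kappa=o(\sigma)$. This is so if $\Var(a_i)$ and $\Var(\bar g_s)$ stay away from zero, $N\to\infty$, and $m/T\to0$ at any rate, however slow. Next suppose $a_i=g_t=0$, as with i.i.d.\ data or a bounded version of Menzel's product example. The expected diameter is then $O(\kappa)$, which is the full-sample rate $(NT)^{-1/2}$ when $N$ is proportional to $T$ and $m$ is fixed. Hounyo, Lin, Song and Wang (2026, Proposition 4) show that asymptotic exactness at this rate is impossible over their classes defined by moments. With a known range, even finite sample exactness is possible.

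The term $\kappa$ is needed at every distribution, including those with no dependence at all.

\begin{theorem}\label{t:low}
Let $\mathcal I'$ be any confidence set, possibly randomized, whose coverage is at least $p$ for all distributions allowed in Theorem \ref{t:mean}. Then under each of those distributions, the expected Lebesgue measure of $\mathcal I'$ is at least $p^2\kappa/32$.
\end{theorem}

For data with range of length $\rho$, the bound becomes $p^2\rho\kappa/32$. Hence valid sets cannot shrink if the range or the memory is left unrestricted. Exactness also requires randomization, since a non-randomized set has coverage zero or one when $y_{it}$ is constant.

\subsection{The Linear Panel Regression Case}

Now let the observation be $(y_{it},x_{it}')$ with $x_{it}\in\mathbb R^k$, and consider
\begin{equation}
y_{it}=x_{it}'\beta+u_{it},\qquad\E(x_{it}u_{it})=0,\qquad Q:=\E(x_{it}x_{it}')\text{ nonsingular}.\label{reg}
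\end{equation}
We test $\mathrm H_0:\beta_1=r$. Any single linear restriction can be put in this form. Estimated residuals would destroy the independence needed in (\ref{A}), so we eliminate the other coefficients with Cramer's rule. Define the $k\times k$ matrix
\[
M_{it}(r):=x_{it}\,\big(y_{it}-rx_{1,it},\;x_{2,it},\dots,x_{k,it}\big).
\]
Then $\det\E M_{it}(r)=(\beta_1-r)\det Q$. Let $\bar M_{is}$ be the average of $M_{it}(r)$ over block $s$, and let $\iota_l$ be the $l$th unit vector. Suppose $\|x_{it}\|\le\rho$ and $|y_{it}|\le\rho$. For $j=((i_1,s_1),\dots,(i_k,s_k))$, put
\begin{equation}
X_j:=B^{-1}\det\big[\bar M_{i_1s_1}\iota_1,\dots,\bar M_{i_ks_k}\iota_k\big],\qquad B:=(1+|r|)\rho^{2k}.\label{Xreg}
\end{equation}
Hadamard's inequality gives $|X_j|\le1$.

To describe power, decompose $L_{it}:=\iota_1'Q^{-1}x_{it}u_{it}$ as $a_i+g_t+e_{it}$ in the same way as before. Let $\widehat\beta$ be the pooled least squares estimator.

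\begin{assumption}\label{a:asy}
The distribution of the panel is fixed, $N,T\to\infty$ with $N/T\to c\in(0,\infty)$, and $\omega^2:=\Var(a_i)+c\sum_{\ell=-\infty}^\infty\E(g_tg_{t+\ell})>0$.
\end{assumption}

\begin{theorem}\label{t:reg}
Suppose Assumptions \ref{a:comp} and \ref{a:m} hold for model (\ref{reg}), with $\|x_{it}\|\le\rho$ and $|y_{it}|\le\rho$.
\begin{enumerate}
\item[(i)] Under $\mathrm H_0$, the test rejects with probability exactly $1-p$, for all $N$, $n$ and $m$.
\item[(ii)] Suppose also that Assumption \ref{a:asy} holds, with $m$ and $\rho$ fixed. Let $\sqrt N(\beta_1-r)$ stay bounded, and put $t_N:=\sqrt N(\widehat\beta_1-r)/\omega$. Then, with probability tending to one, the test rejects if and only if $|t_N|>z$.
\end{enumerate}
\end{theorem}

The only exogeneity condition is $\E(x_{it}u_{it})=0$, so heteroskedasticity, skewness and a misspecified conditional mean are all allowed. By part (ii), the test has the same local power as a CHS test with a consistent variance estimator.

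\section{Inference under Other Conditions}

\subsection{Mixing Time Effects and Unbounded Data}

Let $\beta_\gamma(m)$ be the total variation distance between the joint law of $(\gamma_t)_{t\le0}$ and $(\gamma_t)_{t>m}$ and the product of their laws. For unbounded data, use (\ref{Xreg}) with $M_{it}$ replaced by
\[
M_{it}^\rho:=M_{it}\ind\{\|x_{it}\|\le\rho,\ |y_{it}|\le\rho\}.
\]

\begin{theorem}\label{t:mix}
Suppose Assumption \ref{a:comp} holds for model (\ref{reg}).
\begin{enumerate}
\item[(i)] Under $\mathrm H_0$, with $C$ depending only on $p$ and $k$,
\[
\big|P(\mathrm{reject})-(1-p)\big|\le\frac C\kappa\Big\{\beta_\gamma(m)+\frac{|\det\E M_{it}^\rho(r)|}B\Big\}.
\]
\item[(ii)] Suppose also that Assumption \ref{a:asy} holds, that $(y_{it},x_{it})$ has moments of all orders, and that $\beta_\gamma(\ell)=O(\ell^{-l})$ for every $l$. Take $m\asymp T^{1/5}$ and $\rho\asymp T^{1/(10k)}$. Then the null rejection probability is $1-p+O(T^{-l})$ for every $l$, and the conclusion of Theorem \ref{t:reg}(ii) holds.
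\end{enumerate}
\end{theorem}

The second term in (i) is zero when $\rho$ does bound the data. Part (ii) covers the non-degenerate pooled regression designs simulated by Chen and Vogelsang (2024), whose time effects are Gaussian autoregressions. It needs no smoothness condition on the distribution. It does not conflict with the frontier of Lazarus, Lewis and Stock (2021), which concerns $t$-ratios based on kernel and series estimators.

\subsection{A Non-Randomized Version}

Fix $\epsilon\in(0,1)$ and reject when $A\le\epsilon$. Under the conditions of Theorem \ref{t:reg}(i), Markov's inequality applied to $1-A$ bounds the null rejection probability by $(1-p)/(1-\epsilon)$ at every sample size. The proof of Theorem \ref{t:reg}(ii) shows that $A-\ind\{|t_N|\le z\}\to0$ in probability, so that conclusion holds for this test too. A valid non-randomized test therefore comes arbitrarily close to the known-variance local power.

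\subsection{Other Designs}

The proofs of exact size use Assumptions \ref{a:comp} and \ref{a:m} only through common expectations and one independence property: two subpanels are independent if they share no unit and their periods are more than $m$ apart. Exact size therefore survives arbitrary serial dependence in $\varepsilon_{it}$, provided these processes are independent across units. It also holds for an unbalanced panel with a non-random pattern of missing data, if $M_{it}$ is set to zero where data are missing. This only rescales the expected columns in (\ref{Xreg}). We make no claim about power in these two cases.

\section{Conclusion}

\subsection{Summary}

With a known range and a known bound on the memory of the time effects, inference under two-way clustering can have exactly its nominal level in finite samples, for a mean and for a single regression coefficient. In the non-degenerate case this costs nothing to first order. For the mean with non-negatively autocorrelated time components, the cost in length is at most a constant times the range times $\max(1/N,m/T)$, and every valid procedure has length of at least that order.

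\subsection{Further Discussion}

The results settle what is attainable, but they are not yet a recommendation for small panels. The constant $K_0$ can be extracted from the proof. We have not evaluated it, the resulting value would be large, and we report no simulations. For any $K$, clipping $A$ to $[0,1]$ gives a test whose size error, in the setting of Section 3, is at most the expected amount clipped. This may help in calibrating a smaller constant.

We obtain a pivotal rejection probability at each chosen level, and not a variance estimator with a pivotal $t$-ratio. Joint tests of several restrictions are not treated. When negative autocorrelation makes $\sigma$ much smaller than $\tau$, our length bound need not be of order $\sigma+\kappa$.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Annals of Mathematical Statistics 27, 1115--1122.

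Cameron, A.C., Gelbach, J.B., Miller, D.L., 2011. Robust inference with multiway clustering. Journal of Business \& Economic Statistics 29, 238--249.

Chen, K., Vogelsang, T.J., 2024. Fixed-$b$ asymptotics for panel models with two-way clustering. Journal of Econometrics 244. arXiv:2309.08707.

Chen, L.H.Y., Shao, Q.-M., 2004. Normal approximation under local dependence. Annals of Probability 32, 1985--2028.

Chiang, H.D., Hansen, B.E., Sasaki, Y., 2024. Standard errors for two-way clustering with serially correlated time effects. Review of Economics and Statistics. arXiv:2201.11304.

Davezies, L., D'Haultf{\oe}uille, X., Guyonvarch, Y., 2025. Analytic inference with two-way clustering. Working paper.

Dou, L., 2024. Optimal HAR inference. Quantitative Economics 15, 1107--1149.

Doukhan, P., 1994. Mixing: Properties and Examples. Springer.

Gossner, O., Schlag, K.H., 2013. Finite-sample exact tests for linear regressions with bounded dependent variables. Journal of Econometrics 177, 75--84.

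Guo, W., Toulis, P., Wang, Y., 2026. Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hoeffding, W., 1977. Some incomplete and boundedly complete families of distributions. Annals of Statistics 5, 278--291.

Hounyo, U., Lin, J., 2026. Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., Lin, J., Song, X., Wang, H., 2026. Uniform inference for two-way clustered data. arXiv:2611.16584.

Janson, S., 2004. Large deviations for sums of partly dependent random variables. Random Structures \& Algorithms 24, 234--248.

Jansson, M., 2004. The error in rejection probability of simple autocorrelation robust tests. Econometrica 72, 937--946.

Lazarus, E., Lewis, D.J., Stock, J.H., 2021. The size-power tradeoff in HAR inference. Econometrica 89, 2497--2516.

Menzel, K., 2021. Bootstrap with cluster-dependence in two or more dimensions. Econometrica 89, 2143--2188.

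Romano, J.P., Wolf, M., 2000. Finite sample nonparametric inference and large sample efficiency. Annals of Statistics 28, 756--778.

Stein, C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proceedings of the Sixth Berkeley Symposium 2, 583--602.

Sun, Y., Phillips, P.C.B., Jin, S., 2008. Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. Econometrica 76, 175--194.

Thompson, S.B., 2011. Simple formulas for standard errors that cluster by both firm and time. Journal of Financial Economics 99, 1--10.

Waudby-Smith, I., Ramdas, A., 2024. Estimating means of bounded random variables by betting. Journal of the Royal Statistical Society B 86, 1--27.

Wijsman, R.A., 1958. Incomplete sufficient statistics and similar tests. Annals of Mathematical Statistics 29, 1028--1045.

\endgroup

\section*{Appendix}
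\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $C$, and those implicit in $O(\cdot)$, may change from line to line. Except in the asymptotic arguments, they depend only on $p$ and $k$. Up to the end of the proof of Theorem \ref{t:alg}, they do not depend on $K$. We assume $\min(N,n)\ge10k$. Otherwise $A=p$ and $\kappa>1/(10k)$, and the finite sample claims about our test are immediate.

Let $\pi_\nu:=1/N$ for a unit and $\pi_\nu:=1/n$ for a block. Then $\sum\pi_\nu=2$ and $\sum\pi_\nu^2\le2\kappa$. Let $H$ be the matrix with entries $\ind\{\nu\sim\nu'\}$. It has at most three ones in each row, so its operator norm is at most three. Thus $V=R'HR$ satisfies $|V|\le3D$. Write $\Delta_jS:=S-S^{(j)}$, and similarly for $V$ and $D$.

\begin{lemma}\label{l:leave}
For all scores $X_j\in[-1,1]$, and with $F$ denoting either $V$ or $D$,
\begin{align}
|\Delta_jS|&\le C\kappa,&\Av(\Delta_jS)^2&\le C\kappa D,&|\Av X_j\Delta_jS-V|&\le C\kappa^2,\label{LS}\\
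|\Delta_jF|&\le C\kappa^2,&\Av(\Delta_jF)^2&\le C\kappa^3D,&|\Av X_j\Delta_jF|&\le C\kappa D.\label{LF}
\end{align}
\end{lemma}

\noindent\textbf{\textit{Proof}}: Draw $j$ uniformly from $\mathcal J$. Given all its other coordinates, a unit coordinate is uniform on at least $N/2$ values, and a block coordinate is uniform on at least $n-5(k-1)\ge n/2$ values. Hence, for $l\le3$ distinct clusters,
\begin{equation}
\Av\ind\{\nu_1,\dots,\nu_l\in\mathcal A_j\}\le C\pi_{\nu_1}\cdots\pi_{\nu_l}.\label{count}
\end{equation}
In particular $|R_\nu|\le C\pi_\nu$. The set $\mathcal A_j^+$ has $4k$ elements and is the disjoint union of the sets $\{\nu:\nu\sim\nu'\}$ over $\nu'\in\mathcal A_j$. So for any vector $v$ indexed by clusters,
\begin{equation}
\Av X_j\sum_{\nu\in\mathcal A_j^+}v_\nu=R'Hv,\qquad\Av\Big(\sum_{\nu\in\mathcal A_j^+}v_\nu\Big)^2\le C\kappa\|v\|^2.\label{ident}
\end{equation}

A tuple that meets $\mathcal A_j^+$ in $l\geq1$ clusters is counted once in $\Delta_jS$ and $l$ times in $\sum_{\nu\in\mathcal A_j^+}R_\nu$. By (\ref{count}), the fraction of tuples with $l\ge2$ is $O(\kappa^2)$. Therefore
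\[
\Delta_jS=\sum_{\nu\in\mathcal A_j^+}R_\nu+O(\kappa^2).
\]
Since $\|R\|^2\le D$ and $\kappa^2\le D$, (\ref{ident}) gives (\ref{LS}).

For (\ref{LF}), let $R_{\nu\nu'}:=\Av X_j\ind\{\nu,\nu'\in\mathcal A_j\}$ for $\nu\ne\nu'$, and $R_{\nu\nu}:=0$. Then $|R_{\nu\nu'}|\le C\pi_\nu\pi_{\nu'}$, so this matrix has Frobenius norm $O(\kappa)$. Fix $j$. Let $Z$ equal $R$ on $\mathcal A_j^+$ and zero elsewhere, and let $Y_\nu:=\sum_{\nu'\in\mathcal A_j^+}R_{\nu\nu'}=O(\pi_\nu\kappa)$. Define $W$ by
\[
R^{(j)}=R-Z-Y+W.
\]
On $\mathcal A_j^+$ we have $R^{(j)}_\nu=0$, so $W_\nu=Y_\nu=O(\kappa^2)$. Off $\mathcal A_j^+$, the counting argument above with three clusters gives $W_\nu=O(\pi_\nu\kappa^2)$. Hence $\sum|W_\nu|=O(\kappa^2)$.

Let $H_F=H$ if $F=V$, and let $H_F$ be the identity if $F=D$. Expand $R^{(j)\prime}H_FR^{(j)}$. All entries of $R,Z,Y,W$ are $O(\kappa)$, so the terms containing $W$ are $O(\kappa^3)$. So are $Y'H_FY$ and $Z'H_FY$. The terms $R'H_FZ$ and $Z'H_FZ$ are $O(\Lambda_j)$, where $\Lambda_j$ is the sum of $R_\nu^2$ over $\mathcal A_j^+$ and its neighbors. It follows that
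\[
\Delta_jF=\sum_{\nu'\in\mathcal A_j^+}v_{\nu'}+O(\Lambda_j+\kappa^3),\qquad v_{\nu'}:=2\sum_\nu(H_FR)_\nu R_{\nu\nu'}.
\]
The vector $v$ does not depend on $j$, and it satisfies $|v_{\nu'}|\le C\kappa^2$ and $\|v\|\le C\kappa\|R\|$. Also $\Lambda_j\le C\kappa^2$ and $\Av\Lambda_j\le C\kappa\|R\|^2$. These bounds and (\ref{ident}) give (\ref{LF}). \hfill$\square$

\medskip
We next bound the derivatives of $\psi$ on the convex set
\[
\mathcal D:=\{(S,V,D):D\ge(K\kappa)^2,\ |V|\le3D\}.
\]
This set contains the full-sample statistics and all the leave-out statistics. On $\mathcal D$ define
\[
\bar V:=\max\{V,(K\kappa D)^{2/3}\},\qquad\lambda:=\frac{\widetilde D}{\widetilde D+S^2}.
\]
The definitions give
\begin{equation}
\eta=\frac{K\kappa D}{\bar V^{3/2}},\qquad(K\kappa)^2\le\bar V\le3D\le\widetilde D,\qquad\frac\kappa{\bar V^{1/2}}\le\frac{3\eta}K.\label{scales}
\end{equation}
If $\eta<1$, then $\bar V=V$, and we put $w:=S/\sqrt V$ and $d:=(G(|w|)-p)/h$. If $\eta=1$, we put $d:=+\infty$. Let
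\[
\bar F(d):=P(\xi>d),\qquad J:=(1-|d|)_+,\qquad z_1:=G^{-1}(p+h_0).
\]
When $\eta<1$ we have $\lambda\ge1/(1+w^2)$. Consequently
\begin{equation}
d<1\quad\text{implies}\quad|w|\le z_1\ \text{ and }\ \lambda\ge1/C.\label{zone}
\end{equation}

\begin{lemma}\label{l:der}
On $\mathcal D$, the function $\psi$ is continuously differentiable, and it is twice continuously differentiable off the surface $V^3=(K\kappa D)^2$. It satisfies $|\psi|\le C\bar V^{-1/2}$. A partial derivative of order $i$ in $S$ and total order $l$ in $(V,D)$ is bounded in absolute value by
\[
C\bar V^{-(1+i+2l)/2}\times\begin{cases}\lambda,&i+l=1,\\ \lambda+J/\sqrt\eta,&i+l=2.\end{cases}
\]
\end{lemma}

\noindent\textbf{\textit{Proof}}: By homogeneity, such a derivative of $\psi_0$ is $O((S^2+\widetilde D)^{-(1+i+2l)/2})$, including when $i=l=0$. Since $\bar V/(S^2+\widetilde D)\le\lambda\le1$, the bounds hold for $\psi_0$. Now let $\eta<1$ and consider $\psi_1$.

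If $|w|\ge z_1$, then $\zeta_h(|w|)=p(1-\Phi(|w|))/\phi(w)$, because $\E\xi=0$. Equivalently,
\[
\psi_1=p\,\mathrm{sign}(S)\int_0^\infty e^{-|S|x-Vx^2/2}\,dx.
\]
This function and its derivatives are $O(|S|^{-(1+i+2l)})$, and $w^{-2}\le C\lambda$. So the bounds hold for $\psi_1$ in this region. The formula also gives $|\psi_1-p/S|\le V/|S|^3$.

If $|w|\le z_1$, then $\lambda\ge1/C$. Near $w=0$, $\zeta_h$ equals the smooth odd function $(1-p)G/(2\phi)$. In general, let $\chi(d):=\E\min(d,\xi)$, so that $\chi'=\bar F$ and $\chi''=-J$. Then
\[
\E\min\{G,p+h\xi\}=p+h\chi(d),\qquad d=(G-p)/h.
\]
As a function of $(G,\log h)$, this has first derivatives $\bar F(d)$ and $h(\chi-d\chi')$. Its second derivatives are $-J/h$, $dJ$ and $h(\chi-d\chi'-d^2J)$. Both $J$ and $\chi-d\chi'$ vanish for $|d|\ge1$, so all of these are bounded except $-J/h$. The derivatives of $w$ and of $\log h$ of orders $(i,l)$, with $1\le i+l\le2$, are $O(V^{-(i+2l)/2})$, since $V\le3D$. The chain rule gives the bounds for $\psi_1$.

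Next, $\sqrt V|\psi_1-\psi_0|\le C\lambda$. If $|w|\le z_1$ or $S^2\le\widetilde D$, this holds because $\lambda\ge1/C$. Otherwise both functions are within $\widetilde D/|S|^3$ of $p/S$, while $\sqrt V\le|S|$ and $\widetilde D/S^2\le2\lambda$.

Finally, the derivatives of $(1-\eta)^2$ of orders $(i,l)$ are $O(V^{-(i+2l)/2})$. This factor and its gradient vanish on the surface where $\eta$ reaches one. The product rule applied to (\ref{psi}) completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{\textit{Proof of Theorem \ref{t:alg}}}: Unmarked quantities are evaluated at the full-sample point $(S,V,D)$. Consider the segment from this point to $(S^{(j)},V^{(j)},D^{(j)})$, and mark values at a point of the segment with a star. By Lemma \ref{l:leave} and (\ref{scales}),
\begin{equation}
\frac{|S^*-S|}{\bar V^{1/2}}+\frac{|V^*-V|+|D^*-D|}{\bar V}\le\frac{C\eta}K.\label{move}
\end{equation}
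For large $K$, each of $\bar V^*,D^*,\eta^*,\lambda^*$ is therefore within a factor of two of its unstarred value. We claim that
\begin{equation}
J^*/\sqrt{\eta^*}\le C(\lambda+J/\sqrt\eta).\label{Jstar}
\end{equation}
Suppose $J^*>0$. Then $|w^*|\le z_1$ and $\lambda\ge1/C$ by (\ref{zone}). If $\eta\ge1/4$, the left side of (\ref{Jstar}) is bounded, and the claim follows. If $\eta<1/4$, then (\ref{move}) gives $|w-w^*|+|\log h-\log h^*|\le C\eta$. As $|d^*|<1$, this implies $|d-d^*|\le C\sqrt\eta$. So $J^*\le J+C\sqrt\eta$, which proves (\ref{Jstar}).

Along the segment, $\psi$ is continuously differentiable and piecewise twice continuously differentiable. Taylor's theorem, Lemma \ref{l:der} and (\ref{Jstar}) give
\begin{align*}
\psi(S^{(j)},V^{(j)},D^{(j)})={}&\psi-\psi_S\Delta_jS-\psi_V\Delta_jV-\psi_D\Delta_jD\\
&+O\Big(\lambda+\frac J{\sqrt\eta}\Big)\Big\{\frac{(\Delta_jS)^2}{\bar V^{3/2}}+\frac{(\Delta_jV)^2+(\Delta_jD)^2}{\bar V^{5/2}}\Big\},
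\end{align*}
where letter subscripts on $\psi$ denote partial derivatives. Multiply by $X_j$, average, and apply Lemmas \ref{l:leave} and \ref{l:der}. Replacing $\Av X_j\Delta_jS$ by $V$ costs $O(\lambda\kappa^2/\bar V)$. The terms in $\psi_V$ and $\psi_D$ contribute $O(\lambda\kappa D/\bar V^{3/2})$. The expression in braces has average $O(\kappa D/\bar V^{3/2})$, since $\kappa^2\le\bar V$. By (\ref{scales}),
\begin{equation}
A=p-S\psi+V\psi_S+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\frac CK\big(\eta\lambda+\sqrt\eta\,J\big).\label{expand}
\end{equation}

We now evaluate the leading term. Differentiating the definition of $\zeta_h$ gives $p-w\zeta_h(w)+\zeta_h'(w)=\bar F(d)$. For $\psi_0$ we have
\[
A_0:=p-S\psi_0+V\frac{\partial\psi_0}{\partial S}=p\lambda\Big\{1+\frac V{\widetilde D}\cdot\frac{\widetilde D-S^2}{\widetilde D+S^2}\Big\}.
\]
Since $|V|/\widetilde D\le(1-p)/2$, it follows that $p\lambda/2\le A_0\le(1+p)\lambda/2$. Put $\delta:=1-(1-\eta)^2$, which lies in $[\eta,2\eta]$ and does not depend on $S$. Then
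\begin{equation}
A=\delta A_0+(1-\delta)\bar F(d)+\mathrm{Rem}.\label{mixture}
\end{equation}

For the triangular distribution, $\min\{\bar F(d),1-\bar F(d)\}=J^2/2$. If $\eta\ge1/4$, then $\sqrt\eta J\le C\eta\lambda$ by (\ref{zone}). If $\eta<1/4$, then $1-\delta>1/2$, and
\[
\frac CK\sqrt\eta\,J\le\frac{J^2}4+\frac{C^2\eta}{K^2}\ind\{J>0\}.
\]
Using (\ref{zone}) again, in both cases
\[
|\mathrm{Rem}|\le(1-\delta)\min\{\bar F(d),1-\bar F(d)\}+\frac CK\eta\lambda.
\]
Substituting in (\ref{mixture}) gives
\[
A\ge\eta\lambda\Big(\frac p2-\frac CK\Big),\qquad1-A\ge\eta\Big(\frac{1-p}2-\frac CK\Big).
\]
Both are non-negative once $K$ is large enough, which proves (i).

By (\ref{zone}), $\bar F(d)+J\le C\lambda$. So (\ref{expand}) and (\ref{mixture}) also give
\begin{equation}
|A-\bar F(d)|\le C\big(\eta\lambda+\sqrt\eta\,J\big),\qquad A\le C\lambda.\label{close}
\end{equation}
Under the conditions of (ii), $J=0$ and $\bar F(d)=\ind\{|w|\le z\}$. Hence (ii) follows. \hfill$\square$

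\bigskip
\noindent\textbf{\textit{Proof of Theorem \ref{t:mean}}}: At $\theta_0=\theta$, the score $X_{is}$ has mean zero. Its leave-out statistics use neither unit $i$ nor any period within $m$ of block $s$. Under Assumption \ref{a:m}, stretches of $\gamma_t$ separated by at least $m$ unused periods are mutually independent. So $X_{is}$ is independent of its leave-out statistics. The function $\psi$ is bounded by Lemma \ref{l:der} and (\ref{scales}), and therefore $\E A(\theta)=p$. By Theorem \ref{t:alg}(i), $P(U<A(\theta))=\E A(\theta)$. This proves (i).

For (ii), we first bound the diameter given the data. Let hats denote values at $\theta_0=\widehat\theta$. In general $S=\widehat\theta-\theta_0$ and $R_\nu=\widehat R_\nu+\pi_\nu S$. The entries of $\widehat R$ sum to zero over units and over blocks, so
\begin{equation}
V=\widehat V+S^2\Big(\frac1N+\frac3n\Big),\qquad D=\widehat D+S^2\Big(\frac1N+\frac1n\Big).\label{shift}
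\end{equation}
Thus $\lambda\le C\bar\lambda(|S|)$, where $\bar\lambda(x):=\min(1,\widehat D/x^2)+\kappa$ and $\int_0^1\bar\lambda\le C\widehat D^{1/2}$. If $A\le\bar A(|S|)$ for a non-increasing function $\bar A$, then $\E(\diam\mathcal I\mid\text{data})\le2\int_0^1\bar A$. By (\ref{close}),
\begin{equation}
\E(\diam\mathcal I\mid\text{data})\le C\widehat D^{1/2}.\label{crude}
\end{equation}
We claim also that
\begin{equation}
\E(\diam\mathcal I\mid\text{data})\le2z\widehat V_+^{1/2}+C\widehat\eta\,\widehat D^{1/2}.\label{fine}
\end{equation}
In view of (\ref{crude}), we may assume that $\widehat\eta$ is below a small constant depending on $p$. Since $0<\widehat V\le6\kappa$, (\ref{scales}) then gives $\kappa\le54\widehat\eta^2\le\widehat\eta$. By (\ref{shift}), $V\ge\widehat V$ and $D/V\le\max(1,\widehat D/\widehat V)\le3\widehat D/\widehat V$. Hence $\eta\le3\widehat\eta<1$ for every $\theta_0$.

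If $|w|>z_1$, then (\ref{close}) gives $A\le C\widehat\eta\lambda$. If $|w|\le z_1$, then $S^2\le z_1^2(\widehat V+4\kappa S^2)$, and so $S^2\le2z_1^2\widehat V$. In that case
\[
w=S/\widehat V^{1/2}+O(\kappa),\qquad h=\widehat h+O(\kappa).
\]
The derivative of $\bar F$ is Lipschitz with constant one, so $\bar F(d)+xJ\le\bar F(d-x)+x^2/2$ for $x\ge0$. Apply this in (\ref{close}) with $x=C\sqrt\eta$, and recall that $\lambda\ge1/C$ when $|w|\le z_1$. In both cases we obtain
\[
A\le P_\xi\Big(G\big(|S|/\widehat V^{1/2}\big)<p+\widehat h\xi+C\widehat\eta\Big)+C\widehat\eta\,\bar\lambda(|S|).
\]
The right side is non-increasing in $|S|$. The integral of its first term over $|S|\in[0,\infty)$ is
\[
\widehat V^{1/2}\,\E_\xi G^{-1}(p+\widehat h\xi+C\widehat\eta)\le\widehat V^{1/2}(z+C\widehat\eta).
\]
The inequality follows from a second-order expansion of $G^{-1}$ at $p$, using $\E\xi=0$ and $\widehat h^2\le\widehat\eta$. This proves (\ref{fine}).

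It remains to take expectations. Let $R^0_i:=a_i/N$ and $R^0_s:=\bar g_s/n$. With bars denoting averages,
\[
N(\widehat R_i-R_i^0)=\bar e_{i\cdot}-\bar a-\bar e,\qquad n(\widehat R_s-R_s^0)=\bar e_{\cdot s}-\bar g-\bar e.
\]
All components are bounded by two. Conditioning on $\{\gamma_t\}$ shows that $e_{it}$ is uncorrelated across units at all lags. Conditioning on $\alpha_i$ shows that it is uncorrelated within a unit at lags beyond $m$. So both right sides have mean square $O(\kappa)$, and
\[
\E\|\widehat R-R^0\|^2\le C\kappa^2,\qquad\E\bar e^2\le C\kappa^2.
\]
The averages $\bar a$, $\bar g$ and $\bar e$ are uncorrelated. Hence $\E R^{0\prime}HR^0=\sigma^2-\E\bar e^2$, while $\E\|R^0\|^2=\tau^2$. Each of these two quadratic forms is a sum of products, and each product is independent of all but boundedly many of the others. Their variances are therefore at most $C\sum_\nu\E(R_\nu^0)^4\le C\kappa^2\tau^2$. With $\bar\tau:=\tau+\kappa$, the Cauchy--Schwarz inequality now gives
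\begin{equation}
\E|\widehat V-\sigma^2|+\E|\widehat D-\tau^2|\le C\kappa\bar\tau,\qquad\sigma\le C\bar\tau.\label{mom}
\end{equation}
In particular $\E\widehat D\le C\bar\tau^2$, and (\ref{crude}) gives the first bound in (ii). This implies the second bound when $\tau\le\kappa$.

Suppose $\tau>\kappa$ and $\sigma>0$. By (\ref{mom}), $\E\widehat V_+^{1/2}\le\sigma+C\kappa\bar\tau/\sigma$, and
\[
\E\widehat\eta\le\frac{C\kappa\,\E\widehat D}{\sigma^3}+P(\widehat V<\sigma^2/2)\le\frac{C\kappa\bar\tau^2}{\sigma^3}.
\]
Also $\widehat D^{1/2}\le\bar\tau+|\widehat D-\tau^2|/\bar\tau$ and $\widehat\eta\le1$. Therefore $\E(\widehat\eta\widehat D^{1/2})\le\bar\tau\,\E\widehat\eta+C\kappa\le C\kappa(\bar\tau/\sigma)^3$. Substituting in (\ref{fine}) and using $\bar\tau\le2\tau$ proves (ii).

If $\mathrm{Cov}(\bar g_1,\bar g_2)\ge0$, then $\Var(\bar g)\ge\Var(\bar g_s)/n$, and so $\tau\le\sigma$. Thus (iii) follows from (ii). \hfill$\square$

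\bigskip
\noindent\textbf{\textit{Proof of Theorem \ref{t:low}}}: We use the rare-event argument of Bahadur and Savage (1956). Fix a distribution $P$ in the class. By symmetry, suppose its mean satisfies $\theta\le1/2$.

Independently of everything else, let an episode start in each period with probability $\epsilon$, independently across periods. Let each episode last $m$ periods, during which every $y_{it}$ is replaced by one. Appending the episode indicator to $\gamma_t$ shows that the new distribution $P_\epsilon$ is in the class. Its mean is
\[
\theta_\epsilon=\theta+(1-\theta)\{1-(1-\epsilon)^m\}.
\]
The sample is altered with probability at most $2T\epsilon$. So for $\epsilon\le p/(4T)$,
\[
P(\theta_\epsilon\in\mathcal I')\ge P_\epsilon(\theta_\epsilon\in\mathcal I')-p/2\ge p/2.
\]
Since $1-(1-\epsilon)^m\ge m\epsilon/2$ in this range, the values $\theta_\epsilon$ fill an interval of length at least $pm/(16T)$. By Fubini's theorem, the expected measure of $\mathcal I'$ under $P$ is at least $p^2m/(32T)$.

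Alternatively, replace all observations of a unit by one with probability $\epsilon\le p/(2N)$, independently across units. The sample is altered with probability at most $p/2$, and the means fill an interval of length at least $p/(4N)$. This gives the lower bound $p^2/(8N)$. The larger of the two bounds is at least $p^2\kappa/32$. \hfill$\square$

\bigskip
\noindent\textbf{\textit{Proof of Theorems \ref{t:reg}(i) and \ref{t:mix}(i)}}: Fix $j$. The score $X_j$ uses $k$ blocks. Its leave-out statistics use other units, and at most $k+1$ stretches of consecutive periods. Any two of these blocks and stretches are separated by at least $m$ unused periods. Apply the definition of $\beta_\gamma(m)$ at each gap in turn. The joint law of $\gamma_t$ on these pieces is then within $2k\beta_\gamma(m)$, in total variation, of the product of their laws.

Under the product law, $X_j$ is independent of its leave-out statistics, and the $k$ columns in (\ref{Xreg}) are independent. By multilinearity of the determinant, $X_j$ then has mean $\det(\E M_{it}^\rho(r))/B$. Lemma \ref{l:der} and (\ref{scales}) give $|\psi|\le C/\kappa$. Under the true law, therefore,
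\[
\big|\E X_j\psi(S^{(j)},V^{(j)},D^{(j)})\big|\le\frac C\kappa\Big\{\beta_\gamma(m)+\frac{|\det\E M_{it}^\rho(r)|}B\Big\}.
\]
By Theorem \ref{t:alg}(i), the rejection probability is $1-\E A$. Averaging over $j$ proves Theorem \ref{t:mix}(i). Under the conditions of Theorem \ref{t:reg}(i), both terms in braces are zero. \hfill$\square$

\bigskip
\noindent\textbf{\textit{Proof of Theorems \ref{t:reg}(ii) and \ref{t:mix}(ii)}}: Constants may now depend on the distribution. In Theorem \ref{t:mix}(ii), the quantities $\beta_\gamma(m)$ and $\|\E M_{it}-\E M_{it}^\rho\|$ are $O(T^{-l})$ for every $l$. So is the probability that any observation is truncated. Under $\mathrm H_0$ we have $\det\E M_{it}=0$, and $1/\kappa\le T$. The claim about size thus follows from Theorem \ref{t:mix}(i), and truncation can be ignored in the rest of the proof.

In both theorems, all moments are finite, the mixing coefficients decay faster than any power, and
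\begin{equation}
\kappa\to0,\qquad B\kappa\sqrt N\to0.\label{rate}
\end{equation}
We use three standard facts about stationary mean-zero sequences with these moment and mixing properties (see Doukhan, 1994). Davydov's inequality bounds a covariance by a constant times the two $L^4$ norms times the square root of the mixing coefficient. A sum of $\ell$ consecutive terms has $L^8$ norm $O(\sqrt\ell)$. The central limit theorem holds.

Let $\bar M$ be the average of $M_{it}(r)$ over the sample, and let $\bar M_\nu$ be its average over cluster $\nu$. A uniform element of $\mathcal J$ is a tuple of $k$ independent uniform cells, conditioned on an event of probability $1-O(\kappa)$. This remains true given that the $l$th cell lies in cluster $\nu$, an event that has probability $\pi_\nu$ by symmetry. The determinant in (\ref{Xreg}) is bounded by $B$ for all tuples of cells. By multilinearity,
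\begin{equation}
BS=\det\bar M+O(B\kappa),\qquad BR_\nu=\pi_\nu\big\{\tr\big(\adj(\bar M)\bar M_\nu\big)+O(B\kappa)\big\},\label{detexp}
\end{equation}
where $\adj$ denotes the adjugate. Cramer's rule gives $\det\bar M=(\widehat\beta_1-r)\det\widehat Q$, where $\widehat Q$ is the sample average of $x_{it}x_{it}'$.

Let $M_0:=\E M_{it}(\beta_1)=Q[\beta-\beta_1\iota_1,\iota_2,\dots,\iota_k]$. Then
\[
\adj(M_0)=\det Q\cdot(1,-\beta_2,\dots,-\beta_k)'\,\iota_1'Q^{-1},\qquad\tr\big(\adj(M_0)M_{it}(\beta_1)\big)=\det Q\cdot L_{it}.
\]
The component decomposition and Davydov's inequality show that $\bar M-M_0$ and $\widehat Q-Q$ are $O_p(N^{-1/2})$. They also show that the average of $L_{it}$ over unit $i$ differs from $a_i$, and its average over block $s$ differs from $\bar g_s$, by terms with mean square $O(1/N)$. Define $R^0_i=a_i/N$ and $R_s^0=\bar g_s/n$ from the components of $L_{it}$, and put $B_Q:=B/\det Q$. Cluster averages have bounded second moments, $\beta_1-r=O(N^{-1/2})$, and $\sum\pi_\nu^2\le2\kappa$. So (\ref{detexp}) and (\ref{rate}) give
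\begin{equation}
\|B_QR-R^0\|=O_p\big(\kappa^{1/2}N^{-1/2}+B\kappa^{3/2}\big)=o_p(N^{-1/2}).\label{Rapprox}
\end{equation}

With $Z_s:=\sqrt m\,\bar g_s$,
\[
NR^{0\prime}HR^0=\frac1N\sum_ia_i^2+\frac NT\cdot\frac1n\sum_{s\sim s'}Z_sZ_{s'}.
\]
The first term converges in probability to $\Var(a_i)$. The $Z_s$ have bounded eighth moments, so by Davydov's inequality the last average has variance $O(1/n)$. Up to $O(1/n)$, its mean is $\E Z_1^2+2\E Z_1Z_2$. This is a weighted sum of the autocovariances of $g_t$, with weights in $[0,1]$ that equal one at lags up to $m$. It equals the long run variance of $g_t$ under Assumption \ref{a:m}, and converges to it when $m\to\infty$. Hence $NR^{0\prime}HR^0\to\omega^2$ in probability. Also $N\|R^0\|^2=O_p(1)$.

By (\ref{Rapprox}) and (\ref{rate}), $NB_Q^2V\to\omega^2$ in probability and $NB_Q^2D=O_p(1)$. The central limit theorems for $a_i$ and $g_t$ give $\sqrt N(\widehat\beta_1-\beta_1)/\omega\Rightarrow N(0,1)$. Combining these with (\ref{detexp}),
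\[
\eta=O_p(B\kappa\sqrt N)=o_p(1),\qquad S/\sqrt V=t_N+o_p(1).
\]
Every subsequential limit of $t_N$ is normal with unit variance, so the conditions of Theorem \ref{t:alg}(ii) hold with probability tending to one. Therefore $A-\ind\{|t_N|\le z\}\to0$ in probability. The two tests disagree with probability $\E|A-\ind\{|t_N|\le z\}|$, which tends to zero by bounded convergence. \hfill$\square$

\end{document}
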